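# Withholding-Proof Payoff Allocation for Renewable Energy Aggregation: Sharp Stability Bounds over Many Periods and in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazaei and Zhao showed that competitive pricing keeps an aggregation of renewable power producers (RPPs) in the core for every realization of generation. Their mechanism can reward an RPP for settling part of its deviation outside the aggregation. With four or more RPPs, so can every mechanism in the core. We determine how much stability must be given up to remove this incentive, for fixed commitments, fixed market prices and unilateral manipulation.

For any concave, piecewise linear, homogeneous settlement rule over $H$ periods, we construct a withholding-proof, budget balanced, individually rational and fair mechanism. No coalition gains more than $HW$ by leaving, where $W$ is a known bound on one RPP's exposure to prices. In large aggregations the order $H$ cannot be improved in general. If surpluses can be carried forward, the large-aggregation optimum is $(\ln H-\ln\ln H-1+o(1))W$. For one period and i.i.d. symmetric log-concave deviations, we also find the least expected instability with its exact leading constant. One closed-form mechanism attains it for all these distributions.

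## I. Introduction

Wind and solar producers commit to deliveries before their output is known, and deviations are settled at unfavorable prices. An aggregation offsets the surpluses of some members against the shortfalls of others. It then needs a payoff allocation mechanism (PAM) to divide the saving.

Khazaei and Zhao [1] proposed to pay every deviation the real-time buying price when the aggregation is short, and the selling price when it is long. This PAM is budget balanced, individually rational, fair, free of exploitation and in the core, all ex post.

The core protects against members who leave entirely, but a member can also leave in part. Suppose one RPP has a surplus of 10 and another has a shortfall of 9.9. If the first sells 0.2 on its own, the aggregation becomes short, and its remaining 9.8 units earn the buying price instead of the selling price. We call a PAM *withholding-proof* if no outside trade of this kind is profitable.

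In this paper, we ask how far the guarantees of [1] can be strengthened to include this property. We measure *instability* by the largest gain available to a departing coalition, and prove three results.

- One explicit construction is withholding-proof in every multi-period market of Section III, including those with convex storage. It retains the first four properties of [1], and its instability bound does not depend on the number $N$ of RPPs.
- As $N\to\infty$, the optimal worst-case instability is linear in the horizon $H$ when periods are settled separately. It is logarithmic when surpluses can be carried forward. In the latter case the construction is optimal up to an additive term that vanishes as $H$ grows.
- In the model of [1] with i.i.d. symmetric log-concave deviations, a PAM that uses no statistical information has asymptotically the least expected instability. For normal deviations with variance $\sigma^2$ and price spread $\Delta$, the optimum is $(1+o(1))\sqrt{2/\pi}\,\Delta\sigma\ln N/\sqrt N$.

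Section II reviews earlier work and Section III gives the model. Section IV presents the general PAM, and Section V proves the worst-case lower bounds. Section VI treats expected instability. Section VII evaluates the bounds, and Section VIII concludes.

## II. Related Work on Stability and Manipulation of Payoff Allocations

Strategic day-ahead commitments under the PAM of [1] are studied in [2]. Recent comparisons of imbalance allocation rules [3], [4] examine stability, budget balance and computation, with realized deviations taken as given. The link between competitive prices and the core in linear markets is classical [5].

Postlewaite [6] showed that efficient, individually rational exchange mechanisms can be manipulated by withholding endowments. Lahiri [7] showed that market equilibrium remains manipulable with quasi-linear preferences. On general cooperative games, monotonicity conflicts with the core [8], already with four players [9]. Lemma 1 below is a statement of this qualitative kind. Our subject is the size of the conflict over many periods and on typical realizations.

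Several tools are borrowed. The price weights in Section IV are those of the exponential mechanism [10], which Huang and Kannan [11] made truthful by adding payments. The step needed here is to obtain exact incentives together with exact budget balance and ex-post individual rationality. The dimension estimate in Theorem 1 is standard in simulated annealing [12]. Lemma 2 adapts Anderson's core equivalence argument [13]. The proof of Theorem 2 resembles packing arguments in differential privacy [14], and the curve $e^{-z}/2$ of Section VI also occurs in private selection [15].

## III. Problem Formulation

### A. Renewable Power Producers in a Multi-Period Market

Each RPP $i\in\mathcal N=\{1,\dots,N\}$ has a fixed commitment $c_i\in\mathbb R^H$, a realized generation $x_i$, and a deviation $d_i=x_i-c_i$. Day-ahead revenue is passed through to the RPPs and omitted from all payoffs. A set as a subscript denotes a sum over that set.

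The market pays a participant with deviation $d$ the amount

$$f(d)=\min_{\theta\in\Theta}\theta\cdot d,$$

where $\Theta\subset\mathbb R^H$ is a fixed polytope of dimension $m\ge1$ with $R$ vertices. Let $p^b$ and $p^s$ be the real-time buying and selling prices, with $\Delta=p^b-p^s>0$. Two cases are of particular interest.

- *Separate settlement:* $\Theta=[p^s,p^b]^H$. For $H=1$ this is the model of [1].
- *Carry-forward settlement:* any participant may bank surpluses against later shortfalls. It buys what it cannot cover and sells its final balance, so

$$f(d)=p^s\sum_{h=1}^H d(h)+\Delta\min_{0\le k\le H}\sum_{h=1}^k d(h).$$

In the second case $\Theta$ is a simplex. Its vertex $\theta^k$, $0\le k\le H$, equals $p^b$ in the first $k$ periods and $p^s$ afterwards.

An RPP may also own a *flexible asset*, such as a battery. This adds any vector $z$ from a nonempty compact convex set $Z_i$ to its deviation, at a continuous convex cost $k_i(z)$. Its competitive payoff at price $\theta$ is the convex function

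$$u_i(\theta)=\theta\cdot d_i+\max_{z\in Z_i}\big(\theta\cdot z-k_i(z)\big).$$

By the minimax theorem, a coalition $\mathcal T$ that operates its assets optimally earns

$$v(\mathcal T)=\min_{\theta\in\Theta}u_{\mathcal T}(\theta).$$

Without flexible assets, $u_i(\theta)=\theta\cdot d_i$ and $v(\mathcal T)=f(d_{\mathcal T})$.

The *exposure* of RPP $i$ is $\max_\Theta u_i-\min_\Theta u_i$. In the model of [1] it equals $\Delta|d_i|$. Until Section VI, a deviation is *admissible* if the exposure is at most a known number $W>0$.

### B. Aggregation and the Desired Properties

A PAM maps each profile $d$ of admissible deviations to payoffs $y_i(d)$. The properties of [1] become:

1. *Budget balance:* $y_{\mathcal N}=v(\mathcal N)$.
2. *Individual rationality:* the gain $g_i=y_i-v(\{i\})$ is nonnegative.
3. *Fairness:* $u_i=u_j$ implies $y_i=y_j$.
4. *No-exploitation:* $u_i\equiv0$ implies $y_i=0$.
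5. *In the core:* the instability $\varepsilon=\max_{\mathcal T\subseteq\mathcal N}\big(v(\mathcal T)-y_{\mathcal T}\big)$ is zero.

We add one more:

6. *Withholding-proofness:* for every $i$ and all admissible $d$ and $d_i'$,

$$y_i(d_i,d_{-i})\ge y_i(d_i',d_{-i})+f(d_i-d_i'). \tag{1}$$

Our mechanisms satisfy (1) in full, so outside purchases are unprofitable too. Our lower bounds use (1) only for $d_i'=\alpha d_i$ with $0<\alpha<1$, and they do not assume properties 2–4.

In the model of [1], replacing $y_i$ by $(y_i-p^sd_i)/\Delta$ normalizes the prices to $p^s=0$ and $p^b=1$. A coalition's gain from aggregating is then the smaller of its total surplus and its total shortfall. Property 6 says that $y_i$ has slopes in $[0,1]$ as a function of $d_i$. Equivalently, $g_i$ has slopes in $[0,1]$ as a function of $|d_i|$ on each closed half-line.

### C. The Necessity of Relaxing the Core

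**Lemma 1.** *In the model of [1] with $N\ge4$, no PAM has properties 1, 5 and 6.*

*Proof.* Normalize prices, choose the unit of energy so that the profiles below are admissible, and set $d_i=0$ for $i>4$.

At $(2,1,-1,-1)$ the total gain is 2, and $\{1,3,4\}$ can secure all of it. Hence $g_2=0$. The coalitions $\{2,3\}$ and $\{2,4\}$ then force $g_3,g_4\ge1$, so $g_1=0$. By property 6, $g_1=0$ also at $(1,1,-1,-1)$.

The same argument applies to each of the four RPPs. This is impossible, because $\{1,3\}$ can gain 1 at $(1,1,-1,-1)$. ∎

## IV. A Withholding-Proof Mechanism Near the Core

### A. The Proposed Payoff Allocation Mechanism

A competitive price minimizes $u_{\mathcal N}$. We instead average over prices, giving more weight to those near the minimum. Let $\nu$ be the uniform distribution on either $\Theta$ or its vertex set, and define the probability measure

$$\mu(d\theta)\propto e^{-u_{\mathcal N}(\theta)/W}\,\nu(d\theta).$$

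Paying $\mathbb E_\mu u_i$ to every RPP would create a deficit. We therefore use these amounts only to determine shares of the available gain:

$$\hat g_i=\mathbb E_\mu u_i-v(\{i\}),\qquad G=v(\mathcal N)-\sum_i v(\{i\}),$$

$$y_i=v(\{i\})+G\,\frac{\hat g_i}{\hat g_{\mathcal N}}. \tag{2}$$

Note that $\hat g_i\ge0$ and $0\le G\le\hat g_{\mathcal N}$. If $\hat g_{\mathcal N}=0$, the last term of (2) is defined to be zero.

### B. The Proposed PAM is Withholding-Proof and Nearly Stable

Let $\lambda_n$ be the positive solution of $\lambda e^{\lambda+1}=n$. Then $\lambda_n=\ln n-\ln\ln n-1+o(1)$ as $n\to\infty$.

**Theorem 1.** *For every $N$, the PAM (2) has properties 1–4 and 6. On every admissible profile:*

- *(a) if $\nu$ is uniform on $\Theta$, then $\varepsilon\le mW\le HW$;*
- *(b) if $\nu$ is uniform on the vertices and there are no flexible assets, then $\varepsilon\le\lambda_{R-1}W$.*

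*Proof.* Properties 1–4 follow directly from (2).

*Withholding-proofness.* Regard (2) as a rule on continuous convex functions $u_1,\dots,u_N$. Adding a constant to $u_i$ adds that constant to $y_i$ and changes no other payoff. If $u_i'$ corresponds to $d_i'$, then $u_i\ge u_i'+f(d_i-d_i')$ on $\Theta$. It therefore suffices to show that $y_i$ cannot fall when $u_i$ increases pointwise between two functions of exposure at most $W$.

Join the two functions by the segment $u^t=u^0+t\psi$, where $\psi\ge0$ and $0\le t\le1$. Every $u^t$ has exposure at most $W$. Normalize $\min u_j=0$ for $j\ne i$, and put $w=\sum_{j\ne i}u_j\ge0$. Define

$$a=\min u^t,\quad V=\min(u^t+w),\quad \bar u=\mathbb E_\mu u^t,\quad \bar w=\mathbb E_\mu w.$$

Both $a$ and $V$ are nondecreasing Lipschitz functions of $t$.

If $w=0$ $\nu$-almost everywhere, continuity or convexity gives $w\equiv0$. Then $y_i=a$ is nondecreasing. Otherwise $\bar w>0$ for all $t$. With $\Sigma=\bar u-a+\bar w$ and $G=V-a\le\Sigma$, we have

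$$y_i=a+(V-a)\frac{\bar u-a}{\Sigma}.$$

This function is Lipschitz in $t$, and almost everywhere

$$\dot y_i=\frac{\bar u-a}{\Sigma}\,\dot V+\frac{\bar w}{\Sigma}\Big(1-\frac G\Sigma\Big)\dot a+\frac{G}{\Sigma^2}\Big(\bar w\,\dot{\bar u}-(\bar u-a)\,\dot{\bar w}\Big).$$

The first two terms are nonnegative. Differentiating $\mu$ gives

$$\dot{\bar u}=\mathbb E_\mu\Big[\psi\Big(1-\frac{u^t-\bar u}{W}\Big)\Big],\qquad \dot{\bar w}=-\frac{\mathbb E_\mu[\psi(w-\bar w)]}{W}.$$

Consequently,

$$\bar w\,\dot{\bar u}-(\bar u-a)\,\dot{\bar w}=\frac1W\,\mathbb E_\mu\Big[\psi\Big(\bar w\,\big(W-(u^t-a)\big)+(\bar u-a)\,w\Big)\Big].$$

This is nonnegative because $0\le u^t-a\le W$. Property 6 follows.

*Instability.* If $\hat g_{\mathcal N}=0$, then $y_{\mathcal T}=\mathbb E_\mu u_{\mathcal T}\ge v(\mathcal T)$ for all $\mathcal T$. Otherwise,

$$v(\mathcal T)-y_{\mathcal T}\le\mathbb E_\mu u_{\mathcal T}-y_{\mathcal T}=\hat g_{\mathcal T}\Big(1-\frac G{\hat g_{\mathcal N}}\Big)\le\hat g_{\mathcal N}-G=W\,\mathbb E_\mu\phi,$$

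where $\phi=(u_{\mathcal N}-v(\mathcal N))/W$. The function $\phi$ is convex and has minimum zero, say at $\theta^*$.

For (a), let $Z(\beta)=\int e^{-\beta\phi}d\nu$. For $\beta\ge1$, convexity gives $\beta\phi(\theta^*+(\theta-\theta^*)/\beta)\le\phi(\theta)$. Integrating over this contracted copy of $\Theta$ yields $Z(\beta)\ge\beta^{-m}Z(1)$. Comparing derivatives at $\beta=1$ gives $\mathbb E_\mu\phi\le m$.

For (b), $\phi$ is affine and so vanishes at a vertex. Put $\lambda=\lambda_{R-1}$. Since $(s-\lambda)e^{-s}\le e^{-\lambda-1}$ for all $s$,

$$\sum_{\text{vertices }\theta}(\phi(\theta)-\lambda)e^{-\phi(\theta)}\le-\lambda+(R-1)e^{-\lambda-1}=0.$$

Hence $\mathbb E_\mu\phi\le\lambda$. ∎

## V. Deriving Lower Bounds from Competitive Prices

From now on there are no flexible assets. Let $\kappa_N$ be the infimum, over PAMs with properties 1 and 6, of the worst-case value of $\varepsilon/W$. By scaling, we may take $W=1$.

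The idea is that near-stability forces almost all RPPs to be paid a common price. Withholding-proofness then limits how fast this price can move.

### A. Prices in a Large Aggregation

**Lemma 2.** *Let $y$ be a budget balanced allocation with instability $\varepsilon$, and let $M$ be the largest exposure. Then some $p\in\Theta$ satisfies*

$$\sum_i|y_i-p\cdot d_i|\le2\varepsilon+2(H+1)M.$$

*Proof.* By the minimax theorem,

$$\min_{p\in\Theta}\sum_i(p\cdot d_i-y_i)_+=\max_{t\in[0,1]^N}\min_{\theta\in\Theta}\sum_i t_i(\theta\cdot d_i-y_i).$$

The objective on the right depends only on $\sum_i t_i(d_i,y_i)\in\mathbb R^{H+1}$. Fix this vector at an optimal value and choose an extreme point $t$ of the resulting polytope. It has at most $H+1$ fractional coordinates.

Round each of them as follows. If $\theta\cdot d_i-y_i\le0$ throughout $\Theta$, round down, at no loss. Otherwise this function is at least $-M$ throughout $\Theta$, and rounding up loses at most $M$.

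At the resulting coalition the objective is at most $\varepsilon$. Thus some $p$ satisfies $\sum_i(p\cdot d_i-y_i)_+\le\varepsilon+(H+1)M$. The negative parts sum to no more than the positive parts, because $p\cdot d_{\mathcal N}\ge f(d_{\mathcal N})=y_{\mathcal N}$. ∎

Put $\kappa=\liminf_{N\to\infty}\kappa_N$, which is finite by Theorem 1. We write $\mathbf e_k$ for a unit vector.

**Lemma 3.** *Let $b_1,\dots,b_n$ be deviations of exposure 1, let $0<\delta<1$, and let $J$ be a positive integer. For $j\in\{-J,\dots,J\}^n$ put $D_j=\delta\sum_k j_kb_k$. There are prices $p_j\in\Theta$ such that, with $q_k(j)=p_j\cdot b_k-f(b_k)$,*

$$q_k(j+\mathbf e_k)\ge(1-\delta)\,q_k(j)\qquad(j_k<J), \tag{3}$$

$$p_j\cdot D_j-f(D_j)\le\kappa. \tag{4}$$

*Proof.* Take a sequence of PAMs with properties 1 and 6, with $N\to\infty$ and worst-case instability tending to $\kappa$. Average each PAM over all relabelings of the RPPs. This preserves properties 1 and 6 and does not increase the worst-case instability. An RPP's payoff now depends only on its own deviation and the multiset of all deviations.

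Let $r=\lfloor N/(6n)\rfloor$. Start with $r$ RPPs of each of the types

$$\pm b_k,\qquad\pm(1-\delta)b_k,\qquad\pm\delta b_k\qquad(1\le k\le n),$$

and give the remaining RPPs deviation zero. Profile $j$ is obtained by changing the counts of types $b_k$ and $(1-\delta)b_k$ to $r+j_k$ and $r-j_k$. Its total deviation is $D_j$.

Every listed type has at least $r-J$ equally paid members. Lemma 2 therefore gives a price $p_j$ at which each listed type $d$ is paid $p_j\cdot d+O(1/r)$. Pass to a subsequence along which these finitely many prices converge.

In profile $j+\mathbf e_k$, an RPP of type $b_k$ can settle $\delta b_k$ outside, which produces profile $j$. In the limit, (1) gives

$$p_{j+\mathbf e_k}\cdot b_k\ge(1-\delta)\,p_j\cdot b_k+\delta f(b_k).$$

This is (3).

For (4), form a set $\mathcal S$ in profile $j$ by taking $|j_k|$ RPPs of type $\operatorname{sign}(j_k)\delta b_k$ for each $k$. Then $d_{\mathcal S}=D_j$ and $y_{\mathcal S}\to p_j\cdot D_j$. The complement of $\mathcal S$ has value zero and is paid $f(D_j)-y_{\mathcal S}$. Its gain from leaving tends to the left side of (4). ∎

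### B. The Optimal Dependence on the Horizon

**Theorem 2.** *Let $H$ be fixed and $N\to\infty$.*

*(a) Under carry-forward settlement,*

$$\lambda_H-\frac1{\lambda_H}\le\max_{t\ge0}\,t\Big(1-\frac{e^t}{H+1}\Big)\le\liminf_N\kappa_N\le\limsup_N\kappa_N\le\lambda_H.$$

*In particular, both limits equal $\ln H-\ln\ln H-1+o(1)$ as $H\to\infty$.*

*(b) Under separate settlement, $\liminf_N\kappa_N\ge H/(2e)$.*

*Proof.* (a) The upper bound is Theorem 1(b). For the lower bound, take

$$b_k=(\mathbf e_k-\mathbf e_{k+1})/\Delta\qquad(0\le k\le H),$$

with the convention $\mathbf e_0=\mathbf e_{H+1}=0$ in $\mathbb R^H$. Then $\theta^l\cdot b_k-f(b_k)$ equals 1 if $l=k$ and 0 otherwise. Thus each $b_k$ has exposure 1, and the $q_k(j)$ are the barycentric coordinates of $p_j$. Choose $k$ with $q_k(0)\le1/(H+1)$.

Fix $t>0$, take $J>t$, and put $\delta=t/J$. Let $j$ have entry $-J$ in position $k$ and zeros elsewhere. By (3),

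$$q_k(j)\le\frac{(1-t/J)^{-J}}{H+1}.$$

Here $D_j=-tb_k$ and $f(-b_k)=-f(b_k)-1$, so (4) gives $\kappa\ge t(1-q_k(j))$. Letting $J\to\infty$ yields $\kappa\ge t(1-e^t/(H+1))$.

At $t=\lambda_H+1$ we have $e^t=H/\lambda_H$. The bound is then at least $(\lambda_H+1)(1-1/\lambda_H)=\lambda_H-1/\lambda_H$.

(b) Use the $2H$ deviations $b_{h,\pm}=\pm\mathbf e_h/\Delta$ and $\delta=1/J$. Then $q_{h,+}+q_{h,-}=1$.

For $s\in\{+,-\}^H$, let $j(s)$ have entry $J$ at each position $(h,s_h)$ and zeros elsewhere. Let $j^h(s)$ be the same vector with its entry at $(h,s_h)$ reset to zero. Since $f$ is additive over periods, (4) and (3) give

$$\kappa\ge\sum_h q_{h,s_h}(j(s))\ge(1-1/J)^J\sum_h q_{h,s_h}(j^h(s)).$$

The vector $j^h(s)$ does not depend on $s_h$. Averaging over $s$ therefore turns the last sum into $H/2$. Let $J\to\infty$. ∎

Thus Theorem 1(a) has the best possible order in the dimension. Theorem 1(b) has the best possible dependence on the number of vertices, up to an additive $o(1)$.

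## VI. Optimal Stability in Expectation

The profiles in Section V were chosen adversarially. We now return to the one-period model of [1] and minimize the instability under random generation. Prices are normalized to 0 and 1, and no bound $W$ is assumed.

### A. A Mechanism Without Statistical Information

Let $D=d_{\mathcal N}$ and $M=\max_i|d_i|$. Let $L$ be the larger and $S$ the smaller of the total surplus and the total shortfall, so that $|D|=L-S$. If $S=0$, all gains are zero. Otherwise set

$$\rho=\begin{cases}\frac12e^{-(L-S)/M}&\text{if }S\ge M,\\[2pt] \frac{S}{2M}e^{1-L/M}&\text{if }S<M,\end{cases}\qquad\bar\rho=\frac{L\rho}{S},$$

$$g_i=\begin{cases}\rho\,|d_i|&\text{on the side with total }L,\\ (1-\bar\rho)\,|d_i|&\text{on the side with total }S.\end{cases} \tag{5}$$

Note that $L\ge M$, and that both rates equal $1/2$ when $L=S$. In [1], the rate of the larger side drops to zero at once. Here it decays as fast as an RPP of size $M$ will tolerate.

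**Theorem 3.** *The PAM (5) has properties 1–4 and 6 on all of $\mathbb R^N$. For $d\neq0$,*

$$\varepsilon\le\tfrac12|D|e^{-|D|/M}. \tag{6}$$

*Proof.* The gains sum to $L\rho+S(1-\bar\rho)=S$, which is budget balance.

If $S<M$, then $\bar\rho=\frac{L}{2M}e^{1-L/M}\le\frac12$. If $S\ge M$, put $z=(L-S)/M$ and $\tau=M/S\le1$. Then $\bar\rho=\frac12(1+z\tau)e^{-z}\le\frac12$. Hence $0\le g_i\le|d_i|$, and properties 2–4 hold.

Fix the other deviations and the sign of $d_i$. The gain $g_i$ is a continuous, piecewise smooth function of $a=|d_i|$. When $S>0$, its derivative is as follows.

| Side of RPP $i$ | Regime | $dg_i/da$ |
|---|---|---|
| $L$ | $a<M$ | $\rho(1-a/M)$ |
| $L$ | $a=M\le S$ | $\frac12ze^{-z}$ |
| $L$ | $a=M>S$ | $\frac{S}{2a}\zeta e^{-\zeta}$, where $\zeta=L/a-1$ |
| $S$ | $S<M$ | $1-\bar\rho$ |
| $S$ | $a<M\le S$ | $1-\bar\rho\,\big(1+(1-\tau)a/M\big)$ |
| $S$ | $a=M\le S$ | $1-\bar\rho\,(2+z-\tau)$ |

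The first five entries lie in $[0,1]$ by inspection. So does the last, because

$$(1+z\tau)(2+z-\tau)=2-\tau+z(1+2\tau-\tau^2)+z^2\tau\le2+2z+z^2\le2e^z.$$

This proves property 6.

Finally, consider a coalition that can gain $x$ by itself. Then $x\le S$, and the coalition holds at least $x$ on each side. Under (5) it gains at least $(\rho+1-\bar\rho)x$. Therefore $\varepsilon\le(\bar\rho-\rho)S=|D|\rho$. The inequality $S/M\le e^{S/M-1}$ shows that $\rho\le\frac12e^{-|D|/M}$ in both regimes. ∎

The right side of (6) is at most $M/(2e)$. Applying (5) in each period therefore attains the bound of Theorem 2(b).

### B. The Mechanism is Asymptotically Optimal

**Theorem 4.** *Let $H=1$, and let the deviations be i.i.d. with a fixed even log-concave density of variance $\sigma^2$. Define $K_N$ by $\Pr(|d_1|>K_N)=1/N$. Over measurable PAMs with properties 1 and 6, and in the original price units,*

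$$\inf\mathbb E\,\varepsilon=(1+o(1))\,\frac{\Delta K_N^2}{\sigma\sqrt{2\pi N}}\qquad(N\to\infty).$$

*The PAM (5) attains this asymptotic value for every such density.*

*Proof.* The tail function of $|d_1|$ is log-concave, since tails of log-concave densities are log-concave [16]. It equals 1 at zero, so

$$\Pr(|d_1|>sK_N)\ \begin{cases}\ge N^{-s}&\text{for }0\le s\le1,\\ \le N^{-s}&\text{for }s\ge1.\end{cases} \tag{7}$$

In particular, $K_2\le K_N\le K_2\log_2N$.

Normalize prices, measure deviations and payoffs in units of $K_N$, and put $\Gamma_N=\sigma\sqrt{2\pi N}/K_N$. We must show that the optimal value of $\Gamma_N\mathbb E\varepsilon$ tends to 1.

We use the local limit theorem [17, Ch. VII]: for i.i.d. variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the standard normal density. Since $\Gamma_N\to\infty$, the density $\varphi_N$ of $D$ satisfies

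$$\sup\Gamma_N\varphi_N\le1+o(1),\qquad\Gamma_N\varphi_N\to1\ \text{ uniformly on compact sets}. \tag{8}$$

The same holds for the density of $D-d_i$.

*Step 1: The upper bound.* Fix $s>1$. By (6),

$$\varepsilon\le\tfrac12|D|e^{-|D|/s}+\sum_{i:\,|d_i|>s}\tfrac12|D|e^{-|D|/|d_i|}.$$

We have $\int\frac12|z|e^{-|z|/a}dz=a^2$. Conditioning on $d_i$ in the $i$th term and using (8) gives

$$\Gamma_N\mathbb E\varepsilon\le(1+o(1))\Big(s^2+N\,\mathbb E\big[d_1^2;\,|d_1|>s\big]\Big).$$

The last term tends to zero by (7). Let $s\downarrow1$.

*Step 2: A limiting price curve.* For the lower bound, take any sequence of measurable PAMs with properties 1 and 6. We may pass to a subsequence on which $\Gamma_N\mathbb E\varepsilon$ converges to its lower limit, and assume that this limit is finite.

Let $p\in[0,1]$ be the least minimizer of $\sum_i|y_i-pd_i|$, and let $\Xi$ be the minimum. Lemma 2 gives $\Xi\le2\varepsilon+4M$. Also $M\le2+\sum_{i:|d_i|>2}|d_i|$. Conditioning as in Step 1, we obtain for every fixed $C$

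$$\Gamma_N\,\mathbb E\big[\Xi;\,|D|\le C\big]=O(1). \tag{9}$$

Along a further subsequence, the functions $z\mapsto\mathbb E[p\mid D=z]$ converge weak-$*$ in $L^\infty(\mathbb R)$ to a function $P$ with values in $[0,1]$. By (8), for every bounded measurable $\chi$ with compact support,

$$\Gamma_N\,\mathbb E[p\,\chi(D)]\to\int\chi(z)P(z)\,dz. \tag{10}$$

For a fixed interval $I=[s,s']$ with $0<s<s'<1$, let $n_I$ count the deviations in $I$, and put $\bar n_I=\mathbb En_I$. The density is nonincreasing on the positive axis, so (7) gives

$$\bar n_I\ge\tfrac12(s'-s)(N^{1-s}-1).$$

For $0<\eta<1$, Chernoff's bound gives $\Pr(|n_I/\bar n_I-1|>\eta)\le2e^{-\eta^2\bar n_I/3}$. This decays faster than every power of $N$. Together with (8) and $n_I\le N$, it yields

$$\Gamma_N\,\mathbb E\big[\,|n_I/\bar n_I-1|;\,|D|\le C\big]\to0. \tag{11}$$

*Step 3: The curve cannot fall quickly.* Let $\chi\ge0$ be Lipschitz with compact support, and define

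$$Q_N(I)=\frac{\Gamma_N}{\bar n_I}\,\mathbb E\sum_{i:\,d_i\in I}y_i\,\chi(D-d_i)=\frac{\Gamma_N}{N}\sum_i\mathbb E\big[y_i\,\chi(D-d_i)\mid d_i\in I\big].$$

The payoff $y_i$ is nondecreasing in $d_i>0$, and $d_{-i}$ is independent of $d_i$. Hence $Q_N(I)\le Q_N(I')$ whenever $I$ lies to the left of $I'$.

By (9), replacing $y_i$ with $pd_i$ changes $Q_N(I)$ by $O(1/\bar n_I)=o(1)$. Next replace $d_i\chi(D-d_i)$ with $a\chi(D-a)$ for a fixed $a\in I$. By (10) and (11),

$$\limsup_N\Big|Q_N(I)-a\int\chi(z)P(z+a)\,dz\Big|\le C_\chi|I|,$$

where $C_\chi$ depends only on $\chi$. Now shrink $I$ and $I'$ to points $0<a<a'<1$. Since $\chi$ is arbitrary,

$$aP(z+a)\le a'P(z+a')\quad\text{for almost every }z.$$

Take $a=a'-\delta$, translate $z$, and let $a'\uparrow1$ along a sequence. This gives $P(z+\delta)\ge(1-\delta)P(z)$ almost everywhere. Iterating with $\delta=t/n$ and letting $n\to\infty$ gives, for each $t>0$,

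$$P(z+t)\ge e^{-t}P(z)\quad\text{for almost every }z.$$

The reflection $(d,y,p)\mapsto(-d,\,y-d,\,1-p)$ preserves the distribution, properties 1 and 6, $\varepsilon$ and $\Xi$. Thus we also have $1-P(z-t)\ge e^{-t}(1-P(z))$ almost everywhere. Add the two inequalities, multiply by $t$ and integrate:

$$\int_0^C t\,\big(P(z+t)+1-P(z-t)\big)\,dt\ge\int_0^C te^{-t}\,dt. \tag{12}$$

By Fubini's theorem, (12) holds for almost every $z$. Its left side is continuous in $z$, so it holds at $z=0$.

*Step 4: A coalition gains from the slow response.* Fix $0<\beta<1$ and let $I=[\beta(1-\beta),\beta]$. Suppose that $0<D\le C$ and $n_I\ge\bar n_I/2$. The latter condition fails with probability $o(1/\Gamma_N)$.

For large $N$, let $\mathcal S$ consist of the $\lfloor D/\beta\rfloor$ RPPs with deviation in $I$ whose errors $|y_i-pd_i|$ are smallest. Then $D-\beta(C+1)\le d_{\mathcal S}\le D$. The complement of $\mathcal S$ has value zero and is paid $-y_{\mathcal S}$. Therefore

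$$\varepsilon\ge y_{\mathcal S}\ge pD-\beta(C+1)-\frac{2C}{\beta\,\bar n_I}\,\Xi.$$

Take expectations, apply (8)–(10), and let $\beta\downarrow0$. This gives

$$\liminf_N\Gamma_N\,\mathbb E[\varepsilon;\,0<D\le C]\ge\int_0^C tP(t)\,dt.$$

By reflection, the event $-C\le D<0$ contributes at least $\int_0^C t(1-P(-t))\,dt$. By (12), the two contributions sum to at least $\int_0^C te^{-t}dt$. This tends to 1 as $C\to\infty$. ∎

## VII. Numerical Illustration

Table I evaluates the bounds of Theorem 2 for hourly periods. Over a year with carry-forward settlement, no budget balanced, withholding-proof PAM improves on the guarantee of (2) by more than about 2% in large aggregations.

**Table I. Optimal worst-case instability as $N\to\infty$, in units of $W$**

| Horizon $H$ | Separate settlement | Carry-forward: lower bound | Carry-forward: guarantee of (2) |
|---|---|---|---|
| 24 | 4.41 | 1.41 | 1.67 |
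| 168 | 30.9 | 2.82 | 3.02 |
| 8760 | 1611 | 6.12 | 6.25 |

For normal deviations, the family used to model forecasts in [1], we have $K_N^2\sim2\sigma^2\ln N$. Theorem 4 then gives an optimal expected instability asymptotic to $\sqrt{2/\pi}\,\Delta\sigma\ln N/\sqrt N$. For deviations uniform on $[-K,K]$, it gives $\Delta K\sqrt{3/(2\pi N)}$. These amounts are totals for the best departing coalition, while the expected saving from aggregation grows linearly in $N$.

## VIII. Conclusion

With four or more RPPs, withholding-proofness cannot be added to the five properties of [1]. It can be added to the first four, with a loss of stability bounded independently of the number of RPPs when exposures are bounded. For large aggregations, we determined this loss exactly under separate settlement, and up to an additive term that vanishes with the horizon under carry-forward settlement. We also found its optimal expectation, to leading order, for one period with i.i.d. symmetric log-concave deviations.

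The best constant in the general bound $mW$ remains between $1/(2e)$ and 1. Coordinated withholding, price impact and expected instability under correlated deviations are not covered.
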